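# Who Gains from Disagreement? The Division of Surplus in Mallows Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both sides of a large matching market have Mallows preferences with fixed coefficients $\phi_m,\phi_w\in(0,1)$, each side's average rank of partners agrees to first order with its value under unanimous preferences. We determine how much each side gains over this benchmark when first the market size tends to infinity and then the larger coefficient tends to one. Let $L_m=1/\log(1/\phi_m)$, $L_w=1/\log(1/\phi_w)$ and $L=\max\{L_m,L_w\}$. A couple gains asymptotically $L\log L$ ranks, and the man's share is $1/(1-e^{-\gamma})-1/\gamma$, where $\gamma=(L_m-L_w)(\log L)/L$. With high probability, this holds for all but a vanishing fraction of couples in every stable matching, under any market imbalance. Equal coefficients give an equal split. Any fixed relative difference between $L_m$ and $L_w$ gives asymptotically the whole surplus to the side with less correlated preferences.

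## 1. Introduction and Literature

The model of Gale and Shapley (1962) has no prices, and stability alone need not say which side of the market does better. Under uniformly random preferences, two answers are known. In a balanced market the advantage goes to the side that proposes (Pittel, 1989), and in an unbalanced market it goes to the short side (Ashlagi, Kanoria and Leshno, 2017). Wang (2026) shows that both advantages disappear to first order under Mallows preferences. With $n$ couples, fixed coefficients below one and at most polynomial imbalance, each side's average rank is $(n+1)/2\pm O(\log n)$ in every stable matching with high probability.

However, $(n+1)/2$ is exactly what each side would get if everyone agreed on the rankings. All the gain from individual tastes is contained in the error term. We ask how large this gain is and who receives it.

Our main result answers both questions when the correlation is weak on at least one side, with the market size tending to infinity first. The number $L_m=1/\log(1/\phi_m)$ is roughly how many places a man's ranking moves a woman from her central rank, and $L_w$ is its counterpart for women. With $L$ the larger of the two, almost every couple gains about $L\log L$ ranks, of which the man receives the fraction
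$$\sigma(\gamma)=\frac1{1-e^{-\gamma}}-\frac1\gamma,\qquad \gamma=\frac{L_m-L_w}{L}\log L .$$
The rule does not depend on who proposes or on the imbalance. It is very sensitive to the coefficients: the share moves from nearly nothing to nearly everything while $L_m/L_w$ crosses a window of width of order $1/\log L$ around one.

Here is a heuristic for the formula. If the men's share is $s$, then man $i$ and woman $j$ are plausible partners when $(j-i)/(L\log L)$ lies in $[-s,1-s]$. A gap $t$ in this interval occurs with frequency proportional to $e^{\gamma t}$. The gaps in a matching must average to zero, which forces $s=\sigma(\gamma)$.

Besides Wang (2026), the closest work is Brilliantova and Hosseini (2022). They observed in simulations of balanced Mallows markets that the side with the smaller coefficient fares worse than the other side, even in its own optimal stable matching. Corollary 3.10 proves this for large $L$ and $\gamma$ bounded away from zero. Hoffman, Levy and Mossel (2023) show that balanced Mallows markets with a common coefficient have exponentially many stable matchings. Gimbert, Mathieu and Mauras (2019) bound the rank difference between a woman's stable partners under strong correlation. For logit preferences with bounded score ratios, Ashlagi, Braverman and Zhao (2023) show that one side's welfare determines the other's, with one global parameter left free. None of these papers determines the size of the Mallows surplus or its division.

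Our proof uses the first moment method based on Knuth's (1976) integral formula, as do Pittel (1989) and Ashlagi, Braverman and Zhao (2023). It leads to approximate fixed point equations in the spirit of Menzel (2015). His equations are made contracting by outside options. Ours have no outside options, and we analyze them by a maximum principle. We do not obtain an explicit rate of convergence in $L$.

## 2. Setup and Notation

There are $n$ men and $n+k$ women, where $k=k(n)\ge0$ is arbitrary. Agents are named by their ranks in the central order, with $1$ the best. Everyone prefers any partner to being single. A matching is stable if no man and woman prefer each other to their assignments, so a stable matching has $n$ couples.

The Mallows law with coefficient $\phi$ gives a ranking $\pi$ of $t$ items the probability $\phi^{\mathrm{inv}(\pi)}/Z_t$, where $Z_t=\prod_{s=1}^t(1-\phi^s)/(1-\phi)$ (Mallows, 1957). Equivalently, the list is built from the top, and the $s$-th best remaining item is chosen with probability proportional to $\phi^s$. All rankings are independent, with coefficient $\phi_m\in(0,1)$ for men and $\phi_w\in(0,1)$ for women.

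Define $L_m,L_w,L,\gamma,\sigma$ as above, and put $\ell=\log L$. With $\sigma(0)=1/2$, $\sigma(-\infty)=0$ and $\sigma(\infty)=1$, the function $\sigma$ is continuous and strictly increasing, and $\sigma(\gamma)+\sigma(-\gamma)=1$. It is the mean of the density on $[0,1]$ proportional to $e^{\gamma t}$.

Let $r_i(j)$ be man $i$'s rank of woman $j$, and $r'_j(i)$ her rank of him. Their averages over the couples of a matching $\mu$ are $A_M(\mu)$ and $A_W(\mu)$. For a couple $e=(i,j)$, define the normalized gains and gap
$$X_e=\frac{i-r_i(j)}{L\ell},\qquad Y_e=\frac{j-r'_j(i)}{L\ell},\qquad \Delta_e=\frac{j-i}{L\ell}.$$
A bar denotes the average over couples. Note that $\bar\Delta\ge0$.

Throughout, $L$ is sufficiently large. "With high probability" refers to $n\to\infty$ with the coefficients fixed. The notation $o(\cdot)$ refers to $L\to\infty$, uniformly over stable matchings and over all $n$ that are large enough given the coefficients. "Almost all couples" means all but $o(1)\,n$ of them. Positive constants $c,C$ do not depend on $n$, $k$ or $L$.

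Finally, let $F(x)=1/(1+e^{-x})$ and $G(x)=\min\{1,e^x\}$. We use that $G/2\le F\le G$, that $F'(x)\le e^{-|x|}$, and that $\log F$ and $\log F'$ are $1$-Lipschitz.

## 3. The Division of Surplus under Correlated Preferences

### 3.1 Preliminaries

We first show that comparisons with one fixed item become independent after conditioning on a latent score. The product measures that appear are those familiar from asymmetric exclusion (Liggett, 1976), and the integral in the proof is a case of Ramanujan's $q$-beta integral.

**Lemma 3.1.** *Fix an item $j$ in a Mallows ranking of $\{1,\dots,t\}$ with $\phi=e^{-1/\lambda}$. The ranking can be coupled with a real score $a$ so that:*

1. *$a$ has the law of $j-U+\lambda V$, where $U$ is uniform on $[0,1]$ and $V$ is independent with distribution function $F$;*
2. *given $a$, the items $l\ne j$ are ranked above $j$ independently, with probabilities $F\big((a-l+\mathbf 1_{l<j})/\lambda\big)$.*

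*Proof.* It suffices to show that the experiment described by 1 and 2 gives the right law for the set $S$ of items above $j$. Let $s=|S|$ and $d(S)=j-1+\sum_{l\in S}(l-\mathbf 1_{l<j})$. A ranking that lists $S$, then $j$, then the rest has $d(S)-s(s+1)/2$ inversions between these three groups. So the Mallows probability of $S$ is $\phi^{d(S)}c_s$, where $c_s=\phi^{-s(s+1)/2}Z_sZ_{t-1-s}/Z_t$.

With $x=e^{a/\lambda}$, the density of $a$ is $(1-\phi)\phi^{j-1}x/[(1+x\phi^{j-1})(1+x\phi^j)]$. The experiment therefore produces $S$ with probability $\lambda(1-\phi)\phi^{d(S)}I_s$, where
$$I_s=\int_0^\infty\frac{x^s\,dx}{\prod_{l=0}^t(1+x\phi^l)} .$$
For $1\le s<t$, substituting $x\mapsto\phi x$ in $\int x^{s-1}\prod_{l=0}^{t-1}(1+x\phi^l)^{-1}dx$ gives $I_{s-1}+\phi^tI_s=\phi^s(I_{s-1}+I_s)$. Hence
$$\frac{I_s}{I_{s-1}}=\phi^{-s}\frac{1-\phi^s}{1-\phi^{t-s}}=\frac{c_s}{c_{s-1}}.$$
The two laws are proportional, and so they are equal. ∎

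Give every agent a score for every member of the other side, drawn from its conditional law given the agent's ranking. Different agents remain independent.

In the setting of Lemma 3.1, with $\lambda\le L$, let $r$ be the rank of $j$ and let $\tilde a$ be the point of $[0,t]$ nearest to $a$. Define the *jump* and the *error* of $j$ by
$$\Xi=\max\{j-l:\ l\text{ is ranked at or below }j\},\qquad R=\max\big\{|a-j|,\ |r-j|,\ \Xi,\ \sqrt L\,(|r-\tilde a|-3L)\big\}.$$
For $u\ge0$,
$$\mathbb P(|a-j|>1+u)\le2e^{-u/\lambda},\qquad \mathbb P(\Xi>u)\le CLe^{-u/(2\lambda)},\qquad \mathbb P(R>u)\le CLe^{-u/(2L)}.\tag{1}$$
The first bound is immediate. For the second, an item $l<j$ is below $j$ with probability at most $\mathbb Ee^{-(a-l+1)/(2\lambda)}\le Ce^{-(j-l)/(2\lambda)}$. For the third, note that $\sum_{l\in\mathbb Z}e^{-|a-l|/\lambda}\le2L+2$. Given $a$, the rank $r$ thus has mean within $3L$ of $\tilde a$ and variance at most $2L+2$. Bernstein's inequality gives $\mathbb P(|r-\tilde a|>3L+u)\le Ce^{-u/\sqrt L}$, and we conclude using $|r-j|\le|r-\tilde a|+|a-j|$.

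For a couple $e=(i,j)$, let $R_e$ be the larger of the two partners' errors in each other's lists, and let $\rho_e=\max\{R_e,|j-i|\}$. Call $e$ *regular* if $\rho_e\le400L\ell$. In a regular couple, both partners have $|r-\tilde a|\le4L$. Moreover $\tilde a=a$, except in a number of regular couples that is bounded independently of $n$.

We next use a local form of the counting argument behind Holzman and Samet (2014). Let $\mathcal U_i$ be the set of married women who rank their husband at or above man $i$. In a stable matching, $\mathcal U_i$ contains every woman whom $i$ ranks at or above his wife $j$. Writing $\Xi'_{e}$ for the husband's jump in the wife's list, we get
$$r_i(j)\le|\mathcal U_i|\le i+\#\{e'=(i',j')\in\mu:\ i<i'\le i+\Xi'_{e'}\}.\tag{2}$$
The same holds for married women, with the sides exchanged.

**Lemma 3.2.** *With high probability, in every stable matching:*

1. *$\rho_e\le\log^2n$ for all couples, and every woman $j<n-\log^2n$ is married;*
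2. *the sum of $\rho_e$ over irregular couples is at most $nL^{-6}$.*

*Proof.* Let $R_{ij}$ be the error of woman $j$ in man $i$'s list, and put
$$V_i=\max_j\big(R_{ij}-6L\log(1+|i-j|)-20L\ell\big)_+.$$
Define $V'_j$ for women in the same way. By (1), each of these independent variables exceeds $u$ with probability at most $CL^{-9}e^{-u/(2L)}$. The probability that $V'_j>0$ for some $j>2n$ is at most $C\sum_{j>2n}\sum_{i\le n}(j-i)^{-3}\le C/n$. By Chebyshev's inequality and a union bound, with high probability the variables have sum at most $nL^{-7}$ and maximum at most $4L\log n$. Every couple satisfies
$$R_e\le V_i+V'_j+20L\ell+6L\log(1+|j-i|).\tag{3}$$

Since $j-R_e\le r_i(j)$, inequality (2) and its mirror image give $\max|j-i|\le2\max R_e$. With (3), this yields $\max\rho_e=O(\log n)$ for fixed $L$. Some man has a wife $j\ge n$, and he ranks her above every single woman. Her jump is at most $\log^2n$, which completes the proof of 1.

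Let $t=\lceil80L\ell\rceil$. Summing (2) and its mirror image over couples gives
$$\sum_e(|j-i|-2t)_+\le4\Sigma,\qquad\text{where }\Sigma=\sum_e(R_e-t)_+ .$$
Using $\log y\le10\ell+yL^{-10}$ in (3), we obtain $\Sigma\le nL^{-7}+6L^{-9}\big(n(1+2t)+4\Sigma\big)$, so $\Sigma\le2nL^{-7}$. The sum of $\rho_e$ over couples with $\rho_e>4t$ is at most $10\Sigma$, which proves 2. ∎

Thus $X,Y,\Delta$ are bounded on regular couples, and any $o(1)\,n$ couples contribute $o(1)$ to their averages. Also $\bar\Delta\to0$ as $n\to\infty$. The next lemma gives first bounds on the surplus.

**Lemma 3.3.** *With high probability, in every stable matching:*

1. *almost all couples have $X+\Delta\le L_m/L+o(1)$ and $Y-\Delta\le L_w/L+o(1)$;*
2. *$\bar X+\bar Y\ge1-o(1)$;*
3. *if $L_w/L\to0$, almost all couples have $X\ge1-o(1)$, and likewise with the sides exchanged.*

*Proof.* By (1), the probability that man $i$ gives some woman $j$ with $|j-i|\le400L\ell$ a score below $j-L_m\ell-2L\log\ell-1$ is $O(1/\ell)$. These events are independent across men. Since ranks are within $4L$ of scores in almost all couples, the first half of 1 follows. The second half is symmetric.

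For 2, suppose $L=L_m$. Counting by women gives $\sum_i|\mathcal U_i|=\sum_e(n+1-r'_j(i))$, so
$$nL\ell\,(\bar X+\bar Y)\ge\sum_{e}\big(|\mathcal U_i|-r_i(j)\big).\tag{4}$$
By (2), every term is nonnegative. We show that almost all terms exceed $u=\lfloor L(\ell-3\log\ell)\rfloor$.

Consider a Mallows list of length $t\ge n$ and a fixed set $\mathcal U$ of size $v\in[2L\ell,n-L]$. The set $S$ of the top $v-u$ items has probability proportional to $\phi^{\sum_{l\in S}l}$. So $\mathbb P(S\subseteq\mathcal U)$ is largest for $\mathcal U=\{1,\dots,v\}$, where it equals
$$\prod_{s=u+1}^{v}\frac{1-\phi^s}{1-\phi^{s+t-v}}\le\exp\Big(-\frac12\sum_{s=u+1}^v\phi^s\Big)\le e^{-c\ell^3}.$$

Fix a matching and the women's rankings, which determine the sets $\mathcal U_i$. The probability that at least $n/\ell$ men have $|\mathcal U_i|\in[2L\ell,n-L]$ and their top $|\mathcal U_i|-u$ choices in $\mathcal U_i$ is at most $2^ne^{-c\ell^2n}$. By Lemma 3.2 we need only consider matchings with $\sum|j-i|\le401nL\ell$. There are at most $e^{2\ell n}$ of these, so a union bound applies. By (2) and Lemma 3.2, the condition on $|\mathcal U_i|$ fails for only $O(\log^2n)$ men. This proves 2 when $L=L_m$.

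If $L=L_w$, exchange the sides and sum over married women. The counting identity is unchanged, because every woman whom a man prefers to his wife is married.

For 3, the argument for 1 shows that almost all couples have $\Xi'_e\le6L_w\ell$. With Lemma 3.2, this gives $\sum_e\Xi'_e=o(L\ell)\,n$. By (2), $\sum_i(|\mathcal U_i|-i)_+=o(L\ell)\,n$. Since $|\mathcal U_i|-r_i(j)>u$ for almost all couples, the claim follows. ∎

### 3.2 Local Market Clearing

From here through Proposition 3.7, the ratio $L_m/L_w$ is bounded away from $0$ and $\infty$, and constants may depend on these bounds. We group agents into blocks of size $h$, where
$$h=\lfloor L^{4/5}\rfloor,\qquad\alpha=h/L_m,\qquad\beta=h/L_w,\qquad\omega=L\ell/h,\qquad\theta=L^{-1/100}.$$

The *cell* of a regular couple is obtained by dividing four numbers by $h$ and rounding up: the man, the woman, his score for her, and her score for him. **Through Proposition 3.7, the letters $i,j,a,b$ refer to these cell coordinates.** In an occupied cell, all four are within $K\omega$ of each other, where $K=1300$.

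Let $N(z)$ be the number of regular couples in the cell $z=(i,j,a,b)\in\mathbb Z^4$, and let $\nu=N/h$. Let $S_i^\circ(a)$ be the $\nu$-mass of cells with first coordinate $i$ and third coordinate at least $a$. Define $T_j^\circ(b)$ in the same way from the second and fourth coordinates. Both lie in $[0,1]$. With $f(v)=F(\alpha v)-F(\alpha v-\alpha)$ and $g(v)=F(\beta v)-F(\beta v-\beta)$, put
$$\kappa^\circ(z)=h\,f(a-j)\,g(b-i)\,S_i^\circ(a)\,T_j^\circ(b).$$
Informally, this is the mass of pairs that have the given scores and in which neither member has a better partner.

**Proposition 3.4.** *With high probability, every stable matching satisfies $\sum_z|\nu(z)-\kappa^\circ(z)|\le\theta^4n/h$.*

*Proof.* Work on the event of Lemma 3.2. The *record* of a matching consists of its irregular couples, its set of married women and the array $N$. The irregular couples have $\sum(1+|\text{gap}|)\le2nL^{-6}$, which leaves at most $e^{n/L}$ choices. There are $2^{O(\log^2n)}$ choices for the married women. The array has entries at most $h$ and is supported on a fixed set $\mathcal Z$ of at most $C\omega^3n/h\le Cn\ell^3L^{-1/5}$ cells. With $\eta=L^{-1/10}$, there are thus at most $e^{\eta n}$ records.

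Fix a record. It determines $\kappa^\circ$. If there are $m_i$ regular men in block $i$ and $m'_j$ regular women in block $j$, the number of ways to pair these agents and assign cells is
$$\prod_i m_i!\,\prod_jm'_j!\Big/\prod_zN(z)! .$$
List the regular men of block $i$ in decreasing order of $a$. The $s$-th has $hS_i^\circ(a)\ge s$. So $m_i!$ is at most the product of $hS_i^\circ(a)$ over these men, and similarly for women.

Now fix one pairing and assignment. By Lemma 3.1, the scores fall in the assigned cells with probability at most $e^{(\alpha+\beta)n}\prod_z[f(a-j)g(b-i)]^{N(z)}$. Condition on these scores. A regular man with coordinates $(i,a)$ and a regular woman with coordinates $(j,b)$, not married to each other, block with probability at least
$$e^{-\alpha-\beta}F(\alpha(a-j))\,F(\beta(b-i)),$$
independently over pairs.

Let $E$ be the sum of $F(\alpha(a-j))F(\beta(b-i))$ over all pairs of a regular man and a regular woman. Summation by parts gives $E=h\sum_z\kappa^\circ(z)$. The $N(z)$ couples in a cell give rise to $N(z)^2$ pairs with the same summand, and $N\le\eta N^2+1/\eta$. So married pairs contribute at most $\eta E+|\mathcal Z|/\eta$ to $E$. The conditional probability that no pair blocks is therefore at most $\exp(-(1-2\eta)E+Cn\ell^3\eta)$.

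Multiply these bounds and put $\xi=(1-2\eta)h\kappa^\circ$. The probability that some stable matching has the given record is at most
$$e^{Cn\ell^3\eta}\prod_z\frac{\xi(z)^{N(z)}e^{-\xi(z)}}{N(z)!}\le\exp\Big(Cn\ell^3\eta-\sum_z\big(\sqrt{N(z)}-\sqrt{\xi(z)}\big)^2\Big).$$
Here we used $N!\ge(N/e)^N$ and $N\log(N/\xi)\ge2N-2\sqrt{N\xi}$. By a union bound over records, with high probability the last sum is at most $nL^{-1/11}$ for every stable matching. Cauchy–Schwarz gives $\sum|N-\xi|\le3nL^{-1/22}$, and the result follows. ∎

The rest of the analysis is deterministic, on the events of Lemma 3.2 and Proposition 3.4. We first discard the places where the approximation is poor.

Call a block of men or women *accurate* if the sum of $|\nu-\kappa^\circ|$ over its cells is at most $\theta^2$. Set $S_i(a)=S^\circ_i(a)$ if $i$ is accurate and $S_i^\circ(a)\ge\theta$, and $S_i(a)=0$ otherwise. Define $T_j$ likewise, and define $\kappa$ from $S,T$ by the formula for $\kappa^\circ$. The discarded cells have $\nu$-mass at most $C\theta n/h$, so $\sum|\nu-\kappa|\le C\theta n/h$.

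Write $\nu_{ij}=\sum_{a,b}\nu(i,j,a,b)$, and define the net flow across an integer $x$ by
$$\Phi(x)=\sum_{i\le x<j}\nu_{ij}-\sum_{j\le x<i}\nu_{ij}.$$
When the first $xh$ men and women are all married, equally many couples cross this cut in each direction. In that case $h|\Phi(x)|$ is at most the number of irregular couples that cross it.

Call $x$ *good* if $|\Phi(x)|\le1$ and, on each side of the market, block $x$ has $\nu$-mass at least $1-\sqrt\theta$ and the sum of $|\nu-\kappa|$ over its cells is at most $\sqrt\theta$. Good blocks are accurate, since they have positive $\kappa$-mass. By Lemma 3.2 and Markov's inequality, all but a fraction $C\sqrt\theta$ of the integers in $[1,n/h]$ are good.

Call $x$ *clean* if at most $\theta^{1/4}\omega$ integers within distance $\ell^4\omega$ of $x$ are not good. All but a fraction $o(1)$ of the integers in $[1,n/h]$ are clean. Note that $\theta^{1/4}\omega=o(1/\alpha)$.

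Finally, define
$$p_{ij}=\sum_af(a-j)S_i(a),\qquad q_{ij}=\sum_bg(b-i)T_j(b),$$
and, for real $a$ and $b$,
$$\Lambda_i(a)=h\sum_jF(\alpha(a-j))\,q_{ij},\qquad\Gamma_j(b)=h\sum_iF(\beta(b-i))\,p_{ij}.$$
One can think of $\Gamma_j(b)$ as the expected number of men with score below $b$ who are willing to marry a given woman of block $j$. Summation by parts gives
$$p_{ij}=\sum_a\big(S_i(a)-S_i(a+1)\big)F(\alpha(a-j)),\tag{5}$$
with nonnegative weights of total at most one. In particular, $p_{ij}$ and $\Gamma_j(b)$ are nonincreasing in $j$.

**Lemma 3.5.** *For all integers $i,j,a,b$,*
$$S_i(a)\le(1+2\theta)\exp(-e^{-\alpha}\Lambda_i(a)),\qquad T_j(b)\le(1+2\theta)\exp(-e^{-\beta}\Gamma_j(b)).\tag{6}$$
*If $j$ is good, then also*
$$T_j(b)\ge e^{-\Gamma_j(b)}-o(1).\tag{7}$$

*Proof.* Put $\lambda(b)=\Gamma_j(b)-\Gamma_j(b-1)$. Then
$$\sum_{i,a}\nu=T_j^\circ(b)-T_j^\circ(b+1),\qquad\sum_{i,a}\kappa\le T_j^\circ(b)\lambda(b)\le\sum_{i,a}\kappa^\circ .$$
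For accurate $j$, this gives $T^\circ_j(b+1)\le T^\circ_j(b)e^{-\lambda(b)}$ up to errors whose sum over $b$ is at most $\theta^2$. Iterating, $T_j^\circ(b)\le e^{-\Gamma_j(b-1)}+\theta^2$. If $T_j(b)\neq0$, then $\theta^2\le\theta T_j(b)$, and the bound on $T$ in (6) follows. The bound on $S$ is symmetric.

For good $j$, we have $T^\circ_j(b+1)\ge T^\circ_j(b)(1-\lambda(b))$ up to errors of total $\sqrt\theta$. While $\Gamma_j(b)\le\ell$, we have $\lambda(b)\le\beta\ell$, so iteration gives $T_j^\circ(b)\ge e^{-\Gamma_j(b)-\beta\ell^2}-2\sqrt\theta$. This proves (7), which is trivial when $\Gamma_j(b)>\ell$. ∎

### 3.3 The Sharing Rule

We compare the market with one in which all women gain the same amount. Put $\alpha_0=\min\{\alpha,\beta\}=\ell/\omega$ and $\delta=\beta-\alpha$, so that $\delta\omega=\gamma L/\min\{L_m,L_w\}$. For $d\ge0$, let
$$H_d(u)=h\,G(\alpha(u-d))\,G(-\beta u).$$
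Its integral over $u\in\mathbb R$ is
$$\|H_d\|=he^{-\alpha_0d}\Big(\frac1{\alpha_0}+\int_0^de^{-|\delta|u}du+\frac{e^{-|\delta|d}}{\max\{\alpha,\beta\}}\Big).$$
The bracket is concave in $d$ and lies between $1/\alpha_0$ and $d+2/\alpha_0$. Hence there is $D=(1+o(1))\omega$ with $\|H_D\|=1$, and
$$\|H_{D-v}\|\ge\tfrac12e^{\alpha_0v}\quad(0\le v\le D/2),\qquad\|H_{D+\varepsilon\omega}\|=o(1)\quad(\varepsilon>0\text{ fixed}).\tag{8}$$
Write $H=H_D$.

The function $\log H_d$ is $C\alpha$-Lipschitz. So the sum of $H_d$ over any translate of $\mathbb Z$ is $(1+o(1))\|H_d\|$. This remains true after deleting $o(1/\alpha)$ points and all points outside $[-\omega,d+\omega]$.

Fix a constant $\tau\ge1$, on which $c$ and $C$ may now depend. For good $j$, define $B_j$ by
$$\Gamma_j(j-B_j)=\tau .$$
This number measures the gain of the women in block $j$. We have $T_j(b)\ge1-\sqrt\theta$ for $b\le j-K\omega$ and $T_j(b)=0$ for $b>j+K\omega$. By Lemma 3.5, $B_j$ therefore exists and $|B_j|\le K\omega+2$.

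The next lemma says that if no women nearby gain more than $B$, then the men gain at least about $D-B$.

**Lemma 3.6.** *Let $|B|\le2K\omega$. Suppose that, within distance $3\ell\omega$ of $x$, all but $\theta^{1/4}\omega$ integers are good and every good $j$ has $B_j\le B$. Write*
$$u=B+i-j,\qquad P_{ij}=G(\alpha(u-D)),\qquad\text{so that }hP_{ij}G(-\beta u)=H(u).$$

1. *If $|i-x|\le2\ell\omega$ and $a=i+B-D+v$ is an integer, then $S_i(a)\le2\exp(-ce^{\alpha_0v})$. Moreover $S_i(a)=0$ when $v\ge C(\log\ell)/\alpha$.*
2. *If $|i-x|\le2\ell\omega$, then $p_{ij}\le CP_{ij}$ for every $j$.*
3. *If $|j-x|\le\ell\omega$ and $b\le j+3K\omega$, the terms with $|i-x|>2\ell\omega$ contribute $o(1)$ to $\Gamma_j(b)$.*

*Proof.* Take a good $j$ within $3\ell\omega$ of $x$, and let $b=\lfloor j-B_j\rfloor$. By (7),
$$q_{ij}\ge T_j(b)F(\beta(b-i))\ge cG(-\beta u).$$
Summing over these $j$ and using (8), we get $\Lambda_i(i+B-D+v)\ge c\|H_{D-v}\|\ge ce^{\alpha_0v}/2$ for $0\le v\le D/2$. Now apply (6). Since $S_i$ is nonincreasing, is at most one, and takes no value in $(0,\theta)$, claim 1 follows for all $v$.

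Claim 2 follows from claim 1 and $p_{ij}\le\min\{1,\sum_a\alpha e^{\alpha(a-j)}S_i(a)\}$.

For claim 3, (5) gives $p_{ij}\le G(\alpha(i+K\omega-j))$ for all $i,j$. The terms in question have $|i-j|>\ell\omega$, so their sum is at most $CLe^{-(\ell-3K)\ell}$. ∎

We now come to the main step. At a place where the women's gain is nearly maximal, an excessive gain would send a net flow of men toward lower-ranked women. No matching can have such a flow.

**Proposition 3.7.** *Let $L\to\infty$ with $L_m/L_w$ bounded away from $0$ and $\infty$, and with $\gamma\to\gamma_*\in(-\infty,\infty]$. With high probability, in every stable matching almost all couples satisfy*
$$Y\le\sigma(-\gamma_*)+o(1)\qquad\text{and}\qquad X\ge\sigma(\gamma_*)-o(1).$$

*Proof.* Fix $\varepsilon\in(0,1)$ and put $B^*=(\sigma(-\gamma_*)+\varepsilon)\omega$. Take $\tau=1$ if $\gamma_*$ is finite, and $\tau=\log(100K/\varepsilon)$ otherwise. We claim that, for large $L$,
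$$B_j\le B^*\quad\text{for every good }j\text{ within }3\ell\omega\text{ of a clean integer.}\tag{9}$$

Assume (9), and let $x$ be clean and good. Apply Lemma 3.6 with $B=B^*$. Parts 2 and 3, together with (8), give
$$\Gamma_x(x-B^*-\varepsilon\omega)\le C\|H_{D+\varepsilon\omega}\|+o(1)=o(1).$$
By (7), all but $o(1)$ of the mass of women in block $x$ has $b\ge x-B^*-\varepsilon\omega-1$. By part 1, all but $o(1)$ of the mass of men in block $x$ has $a\le x+B^*-D+o(\omega)$. Ranks are within $4L$ of scores in almost all couples, and $\varepsilon$ is arbitrary, so the proposition follows.

Suppose that (9) fails along a sequence with $L\to\infty$, and start at an offending $j$. Whenever possible, move to a good integer within distance $3\ell\omega$ at which $B_j$ is larger by more than $1/(\beta\ell)$. Since $|B_j|\le K\omega+2$, this stops after at most $C\ell^2$ moves, at a good integer $j_0$. The distance travelled is at most $C\ell^3\omega$. So Lemma 3.6 applies with
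$$x=j_0,\qquad B=B_{j_0}+\frac1{\beta\ell}>B^*.$$
We keep its notation and derive a contradiction in each of two cases.

**Case 1: $\gamma_*$ is finite.** Here $\beta/\alpha\to1$ and $\delta\omega\to\gamma_*$. On $[0,D]$, the function $H(u)$ is proportional to $e^{-\delta u}$ and lies between $c/\omega$ and $C/\omega$. Outside this interval it decays exponentially on the scale $1/\alpha=o(\omega)$. Its mean is therefore $\sigma(-\gamma_*)\omega+o(\omega)$.

For good $j$ within $\ell\omega$ of $j_0$, put
$$\psi_j=1-\Gamma_j(j-B)\in[0,1].$$
Put $\psi_j=0$ for other $j$. We have $\psi_{j_0}\le1/\ell$, and we show that this smallness spreads.

Fix $s_0>0$, and consider $\Gamma_j(j-B+s/\beta)$ for $s\le s_0$ and good $j$ within $\ell\omega$ of $j_0$. By Lemma 3.6, the terms with $u\le\sqrt\ell/\beta$ contribute $o(1)$. In the remaining terms, $F(s-\beta u)=(1+o(1))e^sF(-\beta u)$. So $\Gamma_j(j-B+s/\beta)=(1-\psi_j)e^s+o(1)$, and Lemma 3.5 gives
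$$T_j(b)=\exp\big(-(1-\psi_j)e^s\big)+o(1)\qquad\text{for }s=\beta(b-j+B)\le s_0.\tag{10}$$

If $u\ge\sqrt\ell/\beta$ and $s\le s_0$, then $g(b-i)=(1+o(1))\beta e^{s-\beta u}$. Sum over $b$, use $e^{-(1-\psi)y}\ge(1+\psi y)e^{-y}$, and then let $s_0$ grow. This yields
$$q_{ij}\ge(1+\psi_j-o(1))\,e^{-\beta u}\qquad\text{for }u\ge\sqrt\ell/\beta .$$

Next let $|i-j_0|\le\ell\omega/2$, and put $\chi_i=\sum_jH(B+i-j)\psi_j\le1+o(1)$. Keeping only the good $j$ with $\sqrt\ell/\beta\le u\le D-\sqrt\ell/\alpha$, we obtain
$$\Lambda_i(i+B-D+s/\alpha)\ge(1+\chi_i-o(1))\,e^s\qquad\text{for }s\le s_0 .$$
In the bound $p_{ij}\le\sum_a\alpha e^{\alpha(a-j)}S_i(a)$, use (6) for $s\le s_0$ and Lemma 3.6(1) for $s>s_0$. Letting $s_0$ grow gives, for every $j$,
$$p_{ij}\le\Big(\frac1{1+\chi_i}+o(1)\Big)e^{\alpha(u-D)}\le\Big(1-\frac{\chi_i}2+o(1)\Big)e^{\alpha(u-D)}.\tag{11}$$

Now take a good $j$ within $\ell\omega/4$ of $j_0$, and substitute (11) into $\Gamma_j(j-B)=1-\psi_j$. The terms with $u\notin[0,D]$ contribute $o(1)$ by Lemma 3.6. Thus
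$$\psi_j\ge\frac12\sum_{i:\,0\le u\le D}H(u)\chi_i-o(1)\ge\frac c\omega\sum_{|j'-j|\le\omega/2}\psi_{j'}-o(1).\tag{12}$$

At $j=j_0$, this shows that $\psi$ has average $o(1)$ within distance $\omega/2$ of $j_0$. So on each side of $j_0$ there is a good integer with $\psi=o(1)$, at distance between $\omega/4$ and $\omega/2$. Apply (12) there, and repeat a bounded number of times. We conclude that all but $o(\omega)$ integers $j$ within $K\omega$ of $j_0$ are good and have $\psi_j=o(1)$.

Fix such a $j$. By (10), its cells with $s=\beta(b-j+B)>s_0$ have $\nu$-mass at most $\exp(-e^{s_0})+o(1)$. For $|i-j|\le K\omega$, its remaining cells with first coordinate $i$ have $\kappa$-mass
$$hp_{ij}\sum_{b:\,s\le s_0}g(b-i)T_j(b).$$
By (10) and (11), this is at most $(1+o(1))H(u)$ when $u\in[0,D]$. Otherwise it is at most $Ce^{s_0}H(u)$, and these terms sum to $o(1)$. Since $j$ is good and $s_0$ is arbitrary, $\sum_i(\nu_{ij}-H(u))_+=o(1)$. Both $\sum_i\nu_{ij}$ and $\sum_iH(u)$ equal $1+o(1)$, so
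$$\sum_i|\nu_{ij}-H(B+i-j)|=o(1).$$

Only pairs with $|i-j|\le K\omega$ contribute to the flow, and exactly $|d|$ pairs with $j-i=d$ cross a given cut. Therefore
$$\Phi(j_0)=\sum_{d\in\mathbb Z}d\,H(B-d)+o(\omega)=B-\sigma(-\gamma_*)\omega+o(\omega)\ge\varepsilon\omega-o(\omega).$$
This contradicts $|\Phi(j_0)|\le1$.

**Case 2: $\gamma_*=\infty$.** Here $\delta\omega\to\infty$ and $B>\varepsilon\omega$. For $u\ge0$ we have $H(u)\le he^{-\alpha D}e^{-\delta u}$, with equality on $[0,D]$. Hence, on any translate of $\mathbb Z$,
$$\sum_{u>\varepsilon\omega/4}H(u)=o(1).\tag{13}$$

Put $b_0=j_0-B_{j_0}$, and choose a good $y$ with $\varepsilon\omega/3\le j_0-y\le\varepsilon\omega/2$. Let $\mathcal I$ be the set of $i$ within $2\ell\omega$ of $j_0$ with $B+i-j_0\le\varepsilon\omega/4$. By (13) and Lemma 3.6, the terms with $i\in\mathcal I$ contribute $\tau-o(1)\ge1$ to $\Gamma_{j_0}(b_0)$.

Take a good $j\in[y-K\omega,\,j_0]$ and put $Q=P_{yj}/P_{yj_0}$. Since $G$ is log-concave, the ratio $G(\alpha(a-j))/G(\alpha(a-j_0))$ is nonincreasing in $a$. It equals $Q$ at $a=y+B-D$.

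Every $i\in\mathcal I$ has $i\le y-\varepsilon\omega/4$. By Lemma 3.6(1), $S_i$ then vanishes above $y+B-D$, so (5) gives $p_{ij}\ge Qp_{ij_0}/2$. Consequently
$$\Gamma_j(b)\ge\tfrac12Qe^{\beta(b-b_0)}\qquad\text{for }b\le b_0 .$$

For $y<i\le j_0+K\omega$, the same monotonicity gives $p_{ij}\le CP_{ij}\le CQP_{ij_0}$. By (6), the cells with such an $i$, with this $j$, and with $b\le b_0$ have $\kappa$-mass at most
$$C\Big[\sum_{i>y}hP_{ij_0}e^{\beta(b_0-i)}\Big]\Big[\sum_{b\le b_0}\beta Qe^{\beta(b-b_0)}\exp\big(-\tfrac14Qe^{\beta(b-b_0)}\big)\Big].$$
The first bracket is $o(1)$ by (13). The second is bounded uniformly in $Q$.

Since $\Gamma_j\ge\Gamma_{j_0}$, inequality (6) also shows that the cells of block $j$ with $b>b_0$ have $\nu$-mass at most $e^{-\tau}+o(1)$. Altogether, $\sum_{i>y}\nu_{ij}\le2e^{-\tau}$ for every good $j\in[y-K\omega,j_0]$. It follows that
$$\Phi(y)\ge\frac{\varepsilon\omega}3(1-2e^{-\tau})-2e^{-\tau}K\omega-o(\omega)\ge\frac{\varepsilon\omega}4 .$$
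This contradicts $|\Phi(y)|\le1$, and (9) is proved. ∎

We can now state the main result. It places no restriction on $L_m/L_w$ or on the imbalance.

**Theorem 3.8.** *For every $\varepsilon>0$ there is $L_0$ with the following property. Fix $\phi_m,\phi_w\in(0,1)$ with $L\ge L_0$, and any sequence $k(n)\ge0$. With probability tending to one as $n\to\infty$, every stable matching $\mu$ satisfies*
$$\frac1n\sum_{(i,j)\in\mu}\left(\left|\frac{i-r_i(j)}{L\log L}-\sigma(\gamma)\right|+\left|\frac{j-r'_j(i)}{L\log L}-\sigma(-\gamma)\right|\right)\le\varepsilon .$$

*Proof.* Otherwise there is a sequence of counterexamples with $L\to\infty$. Pass to a subsequence along which $\gamma\to\gamma_*\in[-\infty,\infty]$ and $\min\{L_m,L_w\}/L$ converges. By Lemma 3.2, it suffices to show that almost all couples have $X=\sigma(\gamma_*)+o(1)$ and $Y=\sigma(-\gamma_*)+o(1)$.

The definitions and estimates of Section 3.2 are symmetric in the two sides. So Proposition 3.7, like Lemma 3.3, also holds with the sides exchanged. If $\gamma_*$ is finite, then $L_m/L_w\to1$, and the proposition and its mirror image give the claim.

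Suppose $\gamma_*=\infty$. Almost all couples have $X\ge1-o(1)$. This follows from Lemma 3.3(3) if $L_w/L\to0$, and from Proposition 3.7 otherwise. By Lemma 3.3(1), almost all couples then have $\Delta\le o(1)$. Since $\bar\Delta=o(1)$, almost all have $\Delta=o(1)$, and hence $X=1+o(1)$.

Next, almost all couples have $Y\le o(1)$. This follows from Lemma 3.3(1) if $L_w/L\to0$, and from Proposition 3.7 otherwise. Lemma 3.3(2) gives $\bar Y\ge-o(1)$, so almost all couples have $Y=o(1)$.

The case $\gamma_*=-\infty$ is symmetric. ∎

### 3.4 Welfare Comparison

The first corollary identifies the correction to $(n+1)/2$ in the average ranks.

**Corollary 3.9.** *For every $\varepsilon>0$ there is $L_0$ such that, for fixed coefficients with $L\ge L_0$ and any $k(n)\ge0$, with high probability every stable matching satisfies*
$$\Big|A_M(\mu)-\frac{n+1}2+\sigma(\gamma)L\log L\Big|\le\varepsilon L\log L,$$
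$$\Big|A_W(\mu)-\frac{n+1}2+\sigma(-\gamma)L\log L\Big|\le\varepsilon L\log L .$$

*Proof.* We have $(n+1)/2-A_M=L\ell\bar X$ and $(n+1)/2-A_W=L\ell(\bar Y-\bar\Delta)$. Apply Theorem 3.8 with $\varepsilon/2$, and recall that $\bar\Delta\to0$ as $n\to\infty$. ∎

If $\phi_m=\phi_w$, each side gains about $\frac12L\log L$, so the welfare equivalence of Wang (2026) extends to the surplus. If instead $L_w=1.01L_m$, then $\gamma\to-\infty$ as $L\to\infty$. The married women then receive asymptotically all of the surplus, even if the men propose and are vastly outnumbered.

The second corollary concerns the pattern observed by Brilliantova and Hosseini (2022). Let $\mu_M$ and $\mu_W$ be the man-optimal and woman-optimal stable matchings.

**Corollary 3.10.** *For every $\eta>0$ there is $L_0$ such that the following holds with high probability, for fixed coefficients with $L\ge L_0$ and any $k(n)\ge0$.*

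1. *If $\gamma\ge\eta$, then $A_M<A_W$ in every stable matching, and $\mu_W$ is the unique stable matching minimizing $|A_M-A_W|$.*
2. *If $\gamma\le-\eta$, then $A_W<A_M$ in every stable matching, and $\mu_M$ is the unique minimizer.*

*Proof.* Apply Corollary 3.9 with $\varepsilon<\sigma(\eta)-1/2$. For $\gamma\ge\eta$, it gives $A_W-A_M>0$ in every stable matching. Among stable matchings, $\mu_W$ uniquely minimizes $A_W$ and also maximizes $A_M$, so it uniquely minimizes this difference. The other case is symmetric. ∎
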